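\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remarks}

\newcommand{\Q}{\overline{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\title{Sharp Convergence Criteria for Replicated Simulated Annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replicated Simulated Annealing is controlled by an inverse temperature $\beta_t$ and a coupling strength $\gamma_t$. Gripon, L\"owe and Vermet gave sufficient conditions for its convergence. We give a necessary and sufficient condition, valid for all nondecreasing schedules whose ratio $\gamma_t/\beta_t$ does not oscillate near one of finitely many critical values. We also describe the limit law when the condition fails. For arbitrary nondecreasing schedules we prove a sufficient condition with an optimal correction exponent, and we show that coupling never permits faster cooling. An example shows that no divergence criterion can be exact for all schedules: inserting extra annealing steps may destroy convergence.
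\end{abstract}

\section{Introduction}

Neural networks with binary weights are cheap to store and to evaluate, but training them is a hard combinatorial problem. Baldassi et al.\ \cite{Bal} argued that the useful solutions of this problem are those surrounded by many other solutions, and they designed algorithms that look for such dense regions. One of these is \emph{Replicated Simulated Annealing}. It anneals $y$ copies of the system simultaneously, while an attraction of strength $\gamma$ pulls the copies together. The method has also been studied numerically for inference problems \cite{ART}.

For a single copy, convergence is well understood. Let $E$ be an energy function on $\Sigma:=\{-1,+1\}^N$ with minimum $0$, and run the Metropolis chain at an inverse temperature $\beta_t\uparrow\infty$. Hajek \cite{Haj} proved that its law concentrates on the global minima if and only if $\sum_t e^{-m_*\beta_t}=\infty$, where $m_*$ is the largest depth of a non-global local minimum. Precise results are also available for general chains whose transition probabilities are comparable to powers of \emph{one} small parameter, see \cite{CK,Tsi,CC,Bor,NP}.

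The replicated algorithm has two small parameters, $e^{-\beta_t}$ and $e^{-\gamma_t}$, so its energy landscape changes with time. The convergence criteria we know for such landscapes are sufficient conditions obtained from spectral or related functional estimates. We mention \cite{FG,Loe,DM}, and \cite{RBM} for annealing with a growing penalty term. The following example is the typical application.

\begin{example}\label{ex:perc}
Given patterns $\xi^\mu\in\Sigma$ with labels $\vartheta^\mu\in\{-1,+1\}$, let $E(\sigma)$ be the number of indices $\mu$ with $\vartheta^\mu\langle\sigma,\xi^\mu\rangle\le0$. This is the training error of the binary perceptron with weights $\sigma$, and we assume that it vanishes for some $\sigma$. In \cite{Bal} such weights are sought by increasing both $\beta$ and $\gamma$ during the run. One would like to know exactly how fast the two parameters may grow.
\end{example}

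Gripon, L\"owe and Vermet \cite{GLV} studied this question for schedules that are constant on stages of lengths $T_1,T_2,\dots$. Write $e^{-M_k}$ for the order of the spectral gap in stage $k$. For fixed $\gamma$ they obtain convergence when
\begin{equation}\label{eq:GLV}
\sum_{k=1}^j T_ke^{-M_k}-j\log\kappa\longrightarrow\infty,
\end{equation}
where $\kappa>1$ is a constant. For $\gamma\to\infty$ they impose a more involved hypothesis, which again requires a condition of this form.

In this work we replace \eqref{eq:GLV} by an exact criterion. Our main result, Theorem \ref{thm:main}, says that the algorithm converges if and only if $\sum_te^{-d_t(x)}=\infty$ for every state $x$. Here $d_t(x)$ is the barrier at time $t$ between $x$ and a fixed ground state. The theorem covers all schedules that do not oscillate near finitely many critical ratios, including \emph{every} nondecreasing schedule with $\gamma_t/\beta_t\to0$ or $\gamma_t/\beta_t\to\infty$. The cases in which $\gamma_t$ is bounded or proportional to $\beta_t$ belong to the one-parameter theory, and we claim no novelty for them. The proof builds on the balance of recurrence orders across cuts due to Connors and Kumar \cite{CK}, in the pathwise form of Borkar \cite{Bor} and Niemiro and Pokarowski \cite{NP}. These papers are the closest to ours in method.

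The paper is organized as follows. Section 2 defines the algorithm. Section 3 proves the exact criterion, gives a sufficient and a necessary condition for arbitrary schedules, and evaluates the criterion for weak and for strong coupling. Section 4 shows that the restriction on oscillations cannot be removed, and that the correction exponent in our sufficient condition is optimal. We conclude in Section 5.

\section{Replicated Simulated Annealing}

Fix $N\ge1$, an integer $y\ge2$, and $E:\Sigma\to[0,\infty)$ with $\min E=0$. The state space is $\Omega:=\Sigma^y$, and $n:=|\Omega|$. Two states are joined by an edge if they differ in exactly one of their $Ny$ spins. For $x=(\sigma^1,\dots,\sigma^y)$ put $S_i(x):=\sum_a\sigma_i^a$ and
\[
U(x):=\sum_{a=1}^yE(\sigma^a),\qquad
V(x):=\sum_{i=1}^N\bigl(y-|S_i(x)|\bigr),\qquad
\mu_\gamma(x):=\prod_{i=1}^N\frac{\cosh(\gamma S_i(x))}{\cosh(\gamma y)}.
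\]
The function $V$ takes even integer values and changes by at most $2$ along an edge. It vanishes exactly at the states $\bar\sigma:=(\sigma,\dots,\sigma)$.

A \emph{schedule} is a pair of positive nondecreasing sequences $(\beta_t,\gamma_t)_{t\ge0}$ with $\beta_t\to\infty$. The target measure of \cite{Bal,GLV} at time $t$ is the probability measure $\Q_t$ proportional to $w_t:=e^{-\beta_tU}\mu_{\gamma_t}$. With $H_t:=\beta_tU+\gamma_tV$ we have
\begin{equation}\label{eq:w}
w_t(x)=e^{-H_t(x)}\prod_{i=1}^N\frac{1+e^{-2\gamma_t|S_i(x)|}}{1+e^{-2\gamma_ty}}.
\end{equation}

Fix a global minimum $\sigma_*$ of $E$ and let $o:=\bar\sigma_*$. Then $w_t\le w_t(o)=1$. Each $w_t(x)$ is nonincreasing in $t$, because $s\tanh(\gamma s)$ increases with $s\ge0$. Hence
\begin{equation}\label{eq:Qbv}
\Q_t(o)\ge\frac1n,\qquad \sum_t\|\Q_{t+1}-\Q_t\|<\infty,
\end{equation}
where $\|\cdot\|$ is the $\ell^1$-norm. So $\Q_t$ has a limit $\Q_\infty$. If $\gamma_t\to\gamma<\infty$, this limit is proportional to $\mu_\gamma$ on $\{U=0\}$. If $\gamma_t\to\infty$, it is uniform on $\{U=V=0\}$.

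At time $t$ the algorithm, being in $x$, proposes a uniformly chosen neighbour $z$. It accepts with one of the following probabilities:
\begin{align}
&\min\{1,w_t(z)/w_t(x)\},\tag{R1}\\
&\min\{1,e^{-\beta_t(U(z)-U(x))}\}\,\min\{1,\mu_{\gamma_t}(z)/\mu_{\gamma_t}(x)\}.\tag{R2}
\end{align}
Rule (R1) is the Metropolis rule for $\Q_t$, and (R2) is the two-step rule of \cite[Section 3.1]{GLV}.\footnote{In \cite[Section 3.2]{GLV} the interaction is at one point written as $\gamma\log\cosh S_i$. We keep $\log\cosh(\gamma S_i)$, for which $\Q_t$ is invariant.} Our results hold for both rules unless one is named. We denote the chain by $(X_t)$ and its kernel at time $t$ by $P_t$. This kernel is reversible with respect to $\Q_t$.

Define the \emph{height} of an edge $\eta=\{x,z\}$ by
\[
H_t(\eta):=\begin{cases}
H_t(x)\vee H_t(z)&\text{for (R1)},\\
\beta_t\,(U(x)\vee U(z))+\gamma_t\,(V(x)\vee V(z))&\text{for (R2)}.
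\end{cases}
\]
Only one factor of the product in \eqref{eq:w} changes along $\eta$. Therefore
\begin{equation}\label{eq:rate}
\frac1{2Ny}\,e^{H_t(x)-H_t(\eta)}\le P_t(x,z)\le\frac2{Ny}\,e^{H_t(x)-H_t(\eta)}.
\end{equation}
The \emph{barriers} are $d_t(o):=0$ and, for $x\ne o$,
\[
d_t(x):=\min_{p:\,x\to o}\ \max_{\eta\in p}H_t(\eta)-H_t(x),
\]
where $p$ runs over the paths from $x$ to $o$. We put $M_t:=\max_xd_t(x)$. For (R1) this is the constant of Holley and Stroock \cite{HS}, so that $e^{-M_t}$ is the order of the spectral gap of $P_t$. The corresponding constant for one copy is
\begin{equation}\label{eq:m}
m:=\max_{\sigma\in\Sigma}\Bigl(\min_{p:\,\sigma\to\sigma_*}\ \max_{\tau\in p}E(\tau)-E(\sigma)\Bigr).
\end{equation}
Hajek's constant $m_*\le m$ is obtained by letting the paths end in any global minimum.

\begin{example}[Example \ref{ex:perc} continued]
For the perceptron $m$ is an integer. It is positive as soon as two solutions cannot be joined by a path of solutions.
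\end{example}

\section{Convergence of the annealing process}

We say that the algorithm \emph{converges} if the law of $X_t$ tends to $\Q_\infty$ for every starting time and every starting state. Constants $c,C>0$ may change from line to line and never depend on time.

We use the conditional Borel--Cantelli lemma in the following form. If $(\xi_t)$ is nonnegative, uniformly bounded and adapted to $(\mathcal F_t)$, then almost surely $\sum_t\xi_{t+1}$ and $\sum_t\mathbb E[\xi_{t+1}|\mathcal F_t]$ are both finite or both infinite. Indeed, their difference is a martingale with bounded increments, which either converges or oscillates between $-\infty$ and $+\infty$ \cite[Theorem 4.3.1]{Dur}.

We first reduce convergence to recurrence, by the classical device of space-time harmonic functions.

\begin{lemma}\label{lem:merge}
Let $(Y_t)$ be a chain on a finite set whose kernels $K_t$ have invariant laws $\pi_t$ with $\sum_t\|\pi_{t+1}-\pi_t\|<\infty$. Put $\pi:=\lim\pi_t$. Suppose that a state $x$ satisfies $\pi(x)>0$ and $\liminf_tK_t(x,x)>0$, and is almost surely visited infinitely often from every starting time and state. Then the law of $Y_t$ tends to $\pi$ from every starting time and state.
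\end{lemma}

\begin{proof}
Let $K_{s,t}:=K_s\cdots K_{t-1}$. By telescoping,
\[
\sup_{t\ge s}\|\pi_sK_{s,t}-\pi_t\|\le\sum_{u\ge s}\|\pi_{u+1}-\pi_u\|\longrightarrow0\qquad(s\to\infty).
\]
So it suffices to prove $K_{s,t}(z,v)-K_{s,t}(z',v)\to0$ as $t\to\infty$, for all $s,z,z',v$. Fix $v$. Every sequence of times tending to infinity has a subsequence along which $f_s(z):=\lim K_{s,t}(z,v)$ exists for all $s$ and $z$. We have to show that $f$ is constant. Since $f_s=K_sf_{s+1}$, the process $f_t(Y_t)$ is a bounded martingale.

Start $Y$ from $\pi_s$, with $s$ so large that $\PP(Y_t=x)\ge\pi(x)/2$ for all $t\ge s$. The martingale converges almost surely and in $L^2$ to some $\zeta$. As $\PP(Y_t=Y_{t+1}=x)$ is eventually bounded away from zero, $f_{t+1}(x)-f_t(x)\to0$. Thus the limit points of $f_t(x)$ form an interval. Each of them is an atom of $\zeta$ of mass at least $\pi(x)/2$, so there are only finitely many. Hence $f_t(x)$ converges to a number $L$.

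Now start $Y$ at any time $s$ in any state $z$. Along the visits to $x$ the martingale tends to $L$. Therefore $f_s(z)=L$.
\end{proof}

We have $P_t(o,o)\ge1-\cosh(\gamma_0(y-2))/\cosh(\gamma_0y)>0$. So Lemma \ref{lem:merge} and \eqref{eq:Qbv} show, for every schedule, that
\begin{equation}\label{eq:rec}
\text{the algorithm converges if, from every start, $X_t=o$ infinitely often a.s.}
\end{equation}

\subsection{Regular schedules}

The finite set of \emph{critical ratios} is
\[
\Theta:=\Bigl\{\frac{u-u'}{v'-v}:\ u,u'\in U(\Omega),\ v,v'\in V(\Omega),\ u>u',\ v'>v\Bigr\}.
\]

\begin{definition}
A schedule is \emph{regular} if the sequence $\arctan(\gamma_t-\theta\beta_t)$ has bounded variation for every $\theta\in\Theta$.
\end{definition}

For a given $\theta$ the requirement holds if $\gamma_t-\theta\beta_t$ is eventually monotone. It also holds if $\theta$ lies outside $[\liminf\gamma_t/\beta_t,\limsup\gamma_t/\beta_t]$. Indeed, put $u_t:=\gamma_t-\theta\beta_t$ and $s_t:=\beta_t+\gamma_t$. For large $t$ the sign of $u_t$ is then constant and $|u_t|\ge cs_t$, so
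\[
|\arctan u_{t+1}-\arctan u_t|\le\frac{|u_{t+1}-u_t|}{|u_tu_{t+1}|}\le C\Bigl(\frac1{s_t}-\frac1{s_{t+1}}\Bigr).
\]
In particular, every schedule whose ratio has a limit in $[0,\infty]\setminus\Theta$ is regular, whatever its jumps and stage lengths. Assumptions on ratios of rates play a similar role in the theory of metastability for time-homogeneous chains \cite{FK}.

For the rest of this subsection the schedule is regular, and constants may depend on it. A \emph{level} is a sequence $\ell_t=\beta_tu+\gamma_tv$ with $u\in U(\Omega)$ and $v\in V(\Omega)$. The difference of two levels is either monotone or a multiple of $\gamma_t-\theta\beta_t$ with $\theta\in\Theta$. It therefore converges in $[-\infty,\infty]$. Write $\ell\preceq\ell'$ if $\ell_t-\ell'_t$ is bounded above. This is a total preorder, and
\begin{equation}\label{eq:bv}
\ell\preceq\ell'\quad\Longrightarrow\quad e^{\ell_t-\ell'_t}\text{ has bounded variation}.
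\end{equation}
In the monotone case \eqref{eq:bv} is clear. In the other case it holds because $e^{\lambda u}$ is a Lipschitz function of $\arctan u$ on each half-line $\{\lambda u\le C\}$.

The maximum or minimum of finitely many levels differs from one of them by a bounded sequence. We may thus treat every edge height $H(\eta)$ as a level, which only changes the constants in \eqref{eq:rate}. In this subsection ``lowest'' and ``highest'' refer to $\preceq$.

For a connected set $G\subseteq\Omega$, the \emph{chain restricted to $G$} draws its moves from $P_t$ and cancels those that would leave $G$. By reversibility, $\Q_t(\cdot\,|G)$ is invariant for its kernel at time $t$. In the next two lemmas $Y$ is this chain, with an arbitrary start. For each level $\ell$ define the random set
\[
B_\ell:=\Bigl\{x\in G:\ \sum_t\ind_{\{Y_t=x\}}\,e^{H_t(x)-\ell_t}=\infty\Bigr\}.
\]
We write $\partial A$ for the set of edges of $\Omega$ with exactly one endpoint in $A$.

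\begin{lemma}\label{lem:balance}
Almost surely, no edge $\eta\subseteq G$ with $H(\eta)\preceq\ell$ belongs to $\partial B_\ell$.
\end{lemma}

\begin{proof}
Fix a deterministic $B\subseteq G$ such that $\partial B$ contains such an edge. Let $\eta$ be a lowest edge of $\partial B$ contained in $G$, and let $x$ be its endpoint in $B$. By \eqref{eq:bv}, the sequence $a_t:=e^{H_t(\eta)-\ell_t}$ has bounded variation. Summation by parts shows that the partial sums of
\[
\sum_ta_t\bigl(\ind_B(Y_{t+1})-\ind_B(Y_t)\bigr)
\]
are bounded. Thus the $a_t$-weighted numbers of entries into $B$ and of exits from $B$ are both finite or both infinite.

Consider the event $\{B_\ell=B\}$. By \eqref{eq:rate}, the weighted conditional probabilities of an exit sum to at least
\[
c\sum_t\ind_{\{Y_t=x\}}e^{H_t(x)-\ell_t}=\infty.
\]
By the choice of $\eta$, those of an entry sum to at most
\[
C\sum_{z\in G\setminus B}\sum_t\ind_{\{Y_t=z\}}e^{H_t(z)-\ell_t}<\infty.
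\]
The conditional Borel--Cantelli lemma gives $\PP(B_\ell=B)=0$. There are only finitely many sets $B$.
\end{proof}

\begin{lemma}\label{lem:R}
Let $R_Y$ be the set of states that $Y$ visits infinitely often. Almost surely, either $R_Y=G$ or
\begin{equation}\label{eq:Rsum}
\sum_t\exp\Bigl(\min_{x\in R_Y}H_t(x)-\min_{\eta\in\partial R_Y,\ \eta\subseteq G}H_t(\eta)\Bigr)<\infty.
\end{equation}
\end{lemma}

\begin{proof}
We discard the null sets of Lemma \ref{lem:balance}, and those of the Borel--Cantelli lemma for the crossings of each edge. Suppose that $R_Y\ne G$ and that the series diverges. Take a lowest edge of $\partial R_Y$ contained in $G$. Call its height $\ell$ and its outer endpoint $v$. The edges that are crossed infinitely often connect $R_Y$. Let $\ell'$ be the highest among $\ell$ and the heights of these edges.

The set $B_{\ell'}$ is not empty. If $\ell'=\ell$, this follows from the divergence of the series, since eventually $Y_t\in R_Y$. Otherwise an edge of height $\ell'$ is crossed infinitely often. Then \eqref{eq:rate} and the Borel--Cantelli lemma put one of its endpoints into $B_{\ell'}$.

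Clearly $B_{\ell'}\subseteq R_Y$. Every point of $R_Y$ is joined to $v$ by edges in $G$ of height $\preceq\ell'$. Lemma \ref{lem:balance} now gives $v\in B_{\ell'}\subseteq R_Y$, a contradiction.
\end{proof}

Lemma \ref{lem:R} suggests the following deterministic notion.

\begin{definition}
The \emph{depth} of a nonempty set $A\subseteq\Omega$ is
\[
D_t(A):=\min_{\eta\in\partial A}H_t(\eta)-\min_{x\in A}H_t(x),\qquad D_t(\Omega):=\infty.
\]
The set $A$ is \emph{sealed} if $\sum_te^{-D_t(A)}<\infty$. A \emph{trap} is a sealed set with no sealed proper subset.
\end{definition}

We can now state our main result.

\begin{theorem}\label{thm:main}
Let the schedule be regular. Start $X$ at any time from any law, and let $R$ be the set of states that it visits infinitely often.
\begin{enumerate}
\item[(a)] Almost surely $R$ is a trap, and $\PP(R=A)>0$ for every trap $A$.
\item[(b)] For every trap $A$ the limit $\Q^A_\infty:=\lim_t\Q_t(\cdot\,|A)$ exists, and the law of $X_t$ tends to
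\[
\sum_{A\text{ trap}}\PP(R=A)\,\Q^A_\infty .
\]
\item[(c)] Replicated Simulated Annealing converges if and only if
\begin{equation}\label{eq:crit}
\sum_te^{-d_t(x)}=\infty\qquad\text{for every }x\in\Omega.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Lemma \ref{lem:R} with $G=\Omega$, the set $R$ is almost surely sealed. If $\Omega$ is a trap, there is nothing more to prove. So let $A\ne\Omega$ be a trap. Let $x$ be a lowest point of $A$, and $\ell$ the height of a lowest edge of $\partial A$.

Consider the points joined to $x$ within $A$ by edges of height $\preceq\ell$. They form a set that contains $x$ and whose boundary edges all have height $\succeq\ell$. This set is sealed, so it equals $A$. Thus
\begin{equation}\label{eq:conn}
A\text{ is connected by edges of height }\preceq\ell.
\end{equation}
Let $Z$ be either $X$ or the chain $Y$ restricted to $A$, and form $B_\ell$ for $Z$. Since $A$ is sealed, $\sum_te^{H_t(x)-\ell_t}<\infty$, so $x\notin B_\ell$. Lemma \ref{lem:balance} and \eqref{eq:conn} give $B_\ell\cap A=\emptyset$. By \eqref{eq:rate},
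\begin{equation}\label{eq:exits}
\sum_t\ind_A(Z_t)\,P_t(Z_t,A^c)<\infty\qquad\text{a.s.}
\end{equation}

For $Z=X$ this shows that $X$ exits $A$ only finitely often. Hence $A\subseteq R$ forces $R=A$. Every sealed set contains a trap, so $R$ is a trap.

For $Z=Y$, \eqref{eq:exits} shows that only finitely many moves are cancelled. So for all large $s$ there is a $z\in A$ such that $X$, started in $z$ at time $s$, stays in $A$ forever with positive probability. The law of $X_s$ has full support for large $s$, since the chain can walk to $o$, wait there, and walk on to any state. Finally, staying in $A$ forces $R=A$, because $R$ is sealed. This proves (a).

(b) Let $A$ be a trap with lowest point $x$. By \eqref{eq:w} and \eqref{eq:bv}, the ratios $w_t(z)/w_t(x)$, $z\in A$, have bounded variation. Hence so has $\Q_t(\cdot\,|A)$, and $\Q^A_\infty$ exists. We check the remaining hypotheses of Lemma \ref{lem:merge} for the chain $Y$ restricted to $A$.

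First, $R_Y=A$ almost surely. For $A=\Omega$ this is (a). Otherwise suppose $R_Y\ne A$. By \eqref{eq:conn}, some edge of $\partial R_Y$ inside $A$ has height $\preceq\ell$, whereas all edges of $\partial A$ have height $\succeq\ell$. Then \eqref{eq:Rsum} says that $R_Y$ is sealed, which contradicts the minimality of $A$.

Second, the maximizers of $\Q^A_\infty$ do not exhaust $\Omega$. (If $A=\Omega$, compare $o$ with its neighbours.) So some maximizer $x'$ has a neighbour $z$ with $z\notin A$ or $\lim_tw_t(z)/w_t(x')<1$. In the first case $Y$ never carries out the proposed move to $z$. In the second case it accepts that move with probability at most $w_t(z)/w_t(x')$. In both cases the holding probability at $x'$ is eventually bounded away from zero. By Lemma \ref{lem:merge}, the law of $Y_t$ tends to $\Q^A_\infty$ from every start.

Put $F_s:=\{X_t\in A\text{ for all }t\ge s\}$. By the proof of (a), both $\PP(F_s)$ and $\PP(X_s\in A)$ tend to $\PP(R=A)$. On $\{X_s\in A\}$ start $Y$ in $X_s$ and let it agree with $X$ until the first exit. For $z\in A$ and $t\ge s$,
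\[
\bigl|\PP(X_t=z,\,R=A)-\PP(X_s\in A,\,Y_t=z)\bigr|\le\PP(R=A)+\PP(X_s\in A)-2\PP(F_s).
\]
Letting first $t$ and then $s$ tend to infinity gives $\PP(X_t=z,\,R=A)\to\PP(R=A)\Q_\infty^A(z)$. For $z\notin A$ the limit is $0$. Summing over the traps proves (b).

(c) Assume \eqref{eq:crit}. If a trap $A$ did not contain $o$, its lowest point $x$ would satisfy $d_t(x)\ge D_t(A)-C$, contradicting \eqref{eq:crit}. So $o\in R$ almost surely, and \eqref{eq:rec} gives convergence.

Conversely, suppose that the series in \eqref{eq:crit} is finite for some $x$. Choose a level $\ell$ with $H_t(x)+d_t(x)=\ell_t+O(1)$. Let $A_0$ be the set of states reachable from $x$ along edges $\eta$ with $\ell_t-H_t(\eta)\to\infty$. Then $o\notin A_0$ and $D_t(A_0)\ge d_t(x)-C$. So $A_0$ is sealed and contains a trap $A$ with $o\notin A$.

By (a), $\PP(F_s)/\PP(X_s\in A)\to1$. Hence there are a time and a state from which $X$ stays in $A$ forever with probability at least $1-1/(2n)$. From this start $\PP(X_t=o)\le1/(2n)$ at all times, whereas $\Q_\infty(o)\ge1/n$.
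\end{proof}

\begin{remark}
(i) Condition \eqref{eq:crit} follows from $\sum_te^{-M_t}=\infty$. For regular schedules the term $j\log\kappa$ in \eqref{eq:GLV} can therefore be dropped, and nothing else is needed when $\gamma_t\to\infty$.

(ii) Parts (a) and (b) also settle the optimization question. We have $\PP(U(X_t)=0)\to1$ if and only if $\Q_\infty^A(U=0)=1$ for every trap $A$.

(iii) Parts (a) and (c) extend to every schedule at bounded distance from a regular one. The same proofs apply with the levels of the regular schedule, since only the constants in \eqref{eq:rate} change.
\end{remark}

\subsection{Arbitrary schedules}

We now drop regularity. Call a time interval $I=\{s,\dots,s+T-1\}$ a \emph{window} if $T\ge n$ and $\beta_t+\gamma_t$ varies by at most $1$ on $I$. Put $\Lambda(I):=\sum_{t\in I}e^{-M_t}$. The next estimate remains useful for windows much shorter than the relaxation time.

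\begin{proposition}\label{prop:hit}
There is a $c>0$, depending only on $N$, $y$ and $E$, such that for every window $I$ and every law of $X_s$,
\[
\PP(X_t=o\text{ for some }s\le t\le s+T)\ge c\min\{1,\Lambda(I)\}^n.
\]
\end{proposition}

\begin{proof}
Shift time so that $s=0$, and write $H=H_0$ and $M=M_0$. On $I$ all heights vary by at most a constant. So \eqref{eq:rate} holds there with $H$ in place of $H_t$ and with other constants, and $\Lambda(I)\le CTe^{-M}$. Let $\nu_t$ be the law of the chain stopped at $o$. We have to bound $\rho:=\nu_T(o)$ from below.

Enumerate $\Omega$ as in Prim's spanning tree algorithm. Put $x_0:=o$. Given $\Gamma_j:=\{x_0,\dots,x_{j-1}\}$, let $\eta_j$ minimize $H$ on $\partial\Gamma_j$ and let $x_j$ be its outer endpoint. Every path from $x_j$ to $o$ crosses each of $\partial\Gamma_1,\dots,\partial\Gamma_j$. Hence
\begin{equation}\label{eq:prim}
b_j:=\max_{i\le j}H(\eta_i)\le H(x_j)+M.
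\end{equation}

For $0\le t\le T$ introduce the weights $a_{j,t}:=T^{-j}\binom{T-t}{j}$. For $j\ge1$ they satisfy
\[
a_{j,T}=0,\qquad a_{j,t}\le a_{j-1,t},\qquad a_{j,t-1}-a_{j,t}=a_{j-1,t}/T.
\]
Put $g_j:=T^{-1}\sum_{t=0}^Ta_{j,t}\nu_t(x_j)$ and $G_j:=g_0+\dots+g_j$. Then $G_0\le2\rho$. For $j\ge1$, summation by parts yields
\[
\sum_{t=0}^{T-1}a_{j,t}\bigl(\nu_{t+1}(\Gamma_j)-\nu_t(\Gamma_j)\bigr)\le\frac1T\sum_{t=1}^Ta_{j-1,t}\,\nu_t(\Gamma_j)\le G_{j-1}.
\]
On the other hand, no mass leaves $o$, and $\eta_j$ minimizes $H$ on $\partial\Gamma_j$. Therefore
\[
\nu_{t+1}(\Gamma_j)-\nu_t(\Gamma_j)\ge e^{-H(\eta_j)}\Bigl(c\,\nu_t(x_j)e^{H(x_j)}-C\sum_{1\le i<j}\nu_t(x_i)e^{H(x_i)}\Bigr).
\]
With $f_j:=Tg_je^{H(x_j)}$, the last two displays give
\[
f_j\le C\Bigl(e^{b_j}G_{j-1}+\sum_{1\le i<j}f_i\Bigr).
\]
Both $b_j$ and $G_j$ are nondecreasing. Induction over $j<n$ thus gives $f_j\le Ce^{b_j}G_{j-1}$ with a larger constant. By \eqref{eq:prim}, $g_j\le CT^{-1}e^MG_{j-1}$. Consequently
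\[
2\rho\Bigl(1+\frac{Ce^M}{T}\Bigr)^{n-1}\ge G_{n-1}\ge\frac1T\sum_{t=0}^Ta_{n-1,t}=T^{-n}\binom{T+1}{n}\ge n^{-n},
\]
which implies the claim.
\end{proof}

In the opposite direction, the replicas can be caught together in a well of $E$. Call $W\subsetneq\Sigma$ a \emph{$\delta$-well} with bottom $\sigma\in W$ if $\sigma$ minimizes $E$ on $W$ and $E\ge E(\sigma)+\delta$ at all outer neighbours of $W$. An outer neighbour $v$ of $W^y$ has one replica outside $W$ and all others inside. Hence $V(v)\ge2$ and
\begin{equation}\label{eq:well}
H_t(v)\ge H_t(\bar\sigma)+\delta\beta_t+2\gamma_t.
\end{equation}

Suppose $m>0$, and let $\sigma$ attain the maximum in \eqref{eq:m}. Let $W$ consist of the points reachable from $\sigma$ at energies below $E(\sigma)+m$. Then $\sigma_*\notin W$. Every path from $\tau\in W$ to $\sigma_*$ reaches energy at least $E(\sigma)+m$, so \eqref{eq:m} gives $E(\tau)\ge E(\sigma)$. Thus $W$ is an $m$-well that misses $\sigma_*$, and \eqref{eq:well} yields
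\begin{equation}\label{eq:Mlow}
M_t\ge m\beta_t+2\gamma_t\qquad\text{if }m>0.
\end{equation}
If $m_*>0$, the same construction gives an $m_*$-well that contains no global minimum.

\begin{proposition}\label{prop:well}
Let $W$ be a $\delta$-well and suppose $\sum_te^{-\delta\beta_t-2\gamma_t}<\infty$. Started at time $s$ from $\Q_s(\cdot\,|W^y)$, the chain stays in $W^y$ forever with a probability that tends to $1$ as $s\to\infty$.
\end{proposition}

\begin{proof}
Let $\sigma$ be the bottom, $A:=W^y$ and $\pi_t:=\Q_t(\cdot\,|A)$. For $z\in A$ the ratio $w_t(z)/w_t(\bar\sigma)$ is nonincreasing in $t$. Hence $\sum_t\|\pi_{t+1}-\pi_t\|<\infty$. Reversibility gives $\pi_t(z)P_t(z,v)\le w_t(v)/w_t(\bar\sigma)$. So by \eqref{eq:w} and \eqref{eq:well},
\[
\varphi_t:=\sum_{z\in A}\pi_t(z)P_t(z,A^c)\le Ce^{-\delta\beta_t-2\gamma_t}.
\]
Let $\lambda_t$ be the subprobability law of the chain killed on leaving $A$, with $\lambda_s=\pi_s$. Since $(\pi_tP_t)(z)=\pi_t(z)P_t(z,A)$ for $z\in A$,
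\[
\|\lambda_{t+1}-\pi_{t+1}\|\le\|\lambda_t-\pi_t\|+\varphi_t+\|\pi_{t+1}-\pi_t\|.
\]
The probability of ever leaving $A$ is therefore at most $\sum_{t\ge s}(\varphi_t+\|\pi_{t+1}-\pi_t\|)$, which tends to $0$.
\end{proof}

\begin{theorem}\label{thm:all}
Consider an arbitrary schedule.
\begin{enumerate}
\item[(a)] The algorithm converges if there are disjoint windows $I_j$ with $\sum_j\min\{1,\Lambda(I_j)\}^n=\infty$.
\item[(b)] If $m>0$, it converges whenever
\begin{equation}\label{eq:univ}
\sum_t\frac{e^{-M_t}}{1+\beta_t+\gamma_t}=\infty.
\end{equation}
\item[(c)] If $m>0$, it can converge only if $\sum_te^{-m\beta_t-2\gamma_t}=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Proposition \ref{prop:hit}, the Markov property and the conditional Borel--Cantelli lemma, $o$ is almost surely visited infinitely often. Now apply \eqref{eq:rec}.

(b) Let $I_j:=\{t:j\le\beta_t+\gamma_t<j+1\}$. By \eqref{eq:univ}, $\sum_j\Lambda(I_j)/(j+1)=\infty$. If $|I_j|<n$, then $\Lambda(I_j)\le ne^{-cj}$ by \eqref{eq:Mlow}. So the series still diverges when restricted to the $I_j$ that are windows. If the series in (a) were finite for these windows, then so would be $\sum\Lambda(I_j)^n$. H\"older's inequality would then give $\sum\Lambda(I_j)/(j+1)<\infty$, a contradiction.

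(c) Suppose that the series is finite. Apply Proposition \ref{prop:well} to an $m$-well that misses $\sigma_*$, and recall that $\Q_\infty(o)\ge1/n$.
\end{proof}

\begin{remark}
(i) Condition \eqref{eq:GLV} forces $\limsup_kT_ke^{-M_k}>0$. If $m>0$, this alone implies convergence by (a), because the corresponding stages are eventually windows by \eqref{eq:Mlow}. Part (a) also allows $T_ke^{-M_k}\to0$.

(ii) Coupling does not permit faster cooling even if one only asks that some replica find a solution. Suppose that $m_*>0$ and $\sum_te^{-m_*\beta_t-2\gamma_t}<\infty$, as is the case whenever Hajek's condition fails. By Proposition \ref{prop:well} there are starts from which, with probability arbitrarily close to $1$, no replica ever visits a global minimum. This holds for every $y$.
\end{remark}

\subsection{Fixed or slowly growing $\gamma$}

When the coupling is weak compared with $\beta$, the criterion \eqref{eq:crit} reduces to a single series.

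\begin{corollary}\label{cor:weak}
There is an integer $k\ge0$, depending only on $E$, $y$ and the acceptance rule, with the following property. For every schedule with $\gamma_t/\beta_t\to0$, the algorithm converges if and only if
\[
\sum_te^{-m\beta_t-2k\gamma_t}=\infty.
\]
If $m>0$, then $k\ge1$. For bounded $\gamma_t$ the criterion is $\sum_te^{-m\beta_t}=\infty$, for every $y$.
\end{corollary}

\begin{proof}
The schedule is regular. For small $\gamma_t/\beta_t$, the finitely many levels and their differences are ordered lexicographically, with the coefficient of $\beta_t$ first. So for large $t$ we have
\[
M_t=d_t(x)=m'\beta_t+2k\gamma_t,
\]
where the state $x$, the number $m'$ and the integer $k$ do not depend on $t$ or on the schedule. Moving the replicas to $\sigma_*$ one after another, along optimal paths for \eqref{eq:m}, shows $m'\le m$. If $m>0$, then \eqref{eq:Mlow} gives $m'=m$ and $k\ge1$. If $m=0$, then $M_t\ge0$ gives $m'=0$ and $k\ge0$. Now apply Theorem \ref{thm:main}(c).
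\end{proof}

For instance, let $m>0$, $\beta_t=m^{-1}\log(t+3)$ and $\gamma_t=a\log\log(t+3)$ with $a>0$. The algorithm converges exactly when $a\le1/(2k)$.

\subsection{Rapidly growing $\gamma$}

For strong coupling the barrier can be read off from the landscape of a single copy. Put $h:=\lfloor y/2\rfloor$. For neighbours $\tau,\tau'\in\Sigma$ let
\[
E_y(\tau,\tau'):=(y-h)\max\{E(\tau),E(\tau')\}+h\min\{E(\tau),E(\tau')\},
\]
and define
\[
m_y:=\max_{\sigma\ne\sigma_*}\Bigl(\min_{p:\,\sigma\to\sigma_*}\ \max_{\{\tau,\tau'\}\in p}E_y(\tau,\tau')-yE(\sigma)\Bigr).
\]

\begin{corollary}\label{cor:strong}
Use rule (R1) and assume $\liminf_t\gamma_t/\beta_t>y\max E$. Then the algorithm converges if and only if
\[
\sum_t\exp\bigl(-m_y\beta_t-2\lfloor y/2\rfloor\gamma_t\bigr)=\infty.
\]
\end{corollary}

\begin{proof}
Let $K:=y\max E$. All critical ratios are at most $K/2$, so the schedule is regular. Take $t$ so large that $\gamma_t>K\beta_t$. Then a state with larger $V$ has larger $H_t$, whatever the values of $U$.

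Let $\sigma\ne\sigma_*$. A path from $\sigma$ to $\sigma_*$ lifts to a path from $\bar\sigma$ to $o$ by performing each flip in all replicas in turn. During the lift of a step $\{\tau,\tau'\}$ the maximum of $V$ is $2h$. Among the states with $V=2h$, the largest value of $U$ is $E_y(\tau,\tau')$.

Conversely, take any path from $\bar\sigma$ to $o$ on which $V\le2h$. Record the coordinatewise majority whenever there is no tie. To reverse the majority in coordinate $i$, the path must pass through $S_i=0$ if $y$ is even, and must step between $S_i=1$ and $S_i=-1$ if $y$ is odd. In these states coordinate $i$ contributes $2h$ to $V$, so all other coordinates are unanimous. The recorded majorities therefore form a path from $\sigma$ to $\sigma_*$. For each of its steps $\{\tau,\tau'\}$, the original path contains a state with $V=2h$ and $U=E_y(\tau,\tau')$. Together with the previous paragraph this gives
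\[
\max_{\sigma\ne\sigma_*}d_t(\bar\sigma)=2h\gamma_t+m_y\beta_t.
\]

Finally let $V(x)\ge2$. From $x$ we can reach some $\bar\sigma$ by flips that decrease $V$, and then continue to $o$ with $V\le2h$. Since $m_y\ge-K$,
\[
d_t(x)\le(2h-2)\gamma_t+K\beta_t\le2h\gamma_t-K\beta_t\le2h\gamma_t+m_y\beta_t.
\]
So $M_t=2h\gamma_t+m_y\beta_t$, attained at a fixed state, and Theorem \ref{thm:main}(c) applies.
\end{proof}

\section{An oscillating schedule}

Theorem \ref{thm:main} assumes regularity, and \eqref{eq:univ} contains the extra factor $1+\beta_t+\gamma_t$. The following example shows that the assumption cannot be dropped, and that the factor cannot be replaced by a smaller power of itself valid for all $E$ and $y$.

\begin{theorem}\label{thm:ex}
Let $0\le p<1$ and use rule (R1). There are an energy $E$ on $\{-1,+1\}^2$ with $m>0$, a number $y$, and a schedule with $\gamma_t/\beta_t\to1$ such that
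\begin{equation}\label{eq:exdiv}
\sum_t\frac{e^{-M_t}}{(1+\beta_t+\gamma_t)^p}=\infty,
\end{equation}
but the algorithm does not converge. It does converge after suitable time steps are deleted from the schedule.
\end{theorem}

\begin{proof}
Choose an integer $r$ with $p+2/r<1$ and let $y:=2r$. Put
\[
E(+,+)=0,\qquad E(-,-)=4,\qquad E(+,-)=E(-,+)=6,
\]
so that $m=2$. Call the last two configurations \emph{mixed}. Let $b_j:=\log j!$. For $j=2,3,\dots$, round $j$ of the schedule consists of two stages:
\[
\begin{array}{c|c|c|c}
&\beta&\gamma&\text{number of steps}\\\hline
\text{first stage}&b_j&b_j&\lceil j^{-2/r}e^{4b_j}\rceil\\
\text{second stage}&b_j&b_{j+1}&e^{4b_j}
\end{array}
\]
Both parameters are nondecreasing, their ratio tends to $1$, and $\gamma\le3\beta$ throughout.

In a first stage, moving a replica from $(-,-)$ to a mixed configuration raises $H_t$ by at most $4b_j$. Moving a mixed replica to $(+,+)$ lowers $H_t$ by at least $4b_j$. Treating the replicas one after another gives $M_t\le4b_j$. The series in \eqref{eq:exdiv} is thus at least
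\[
\sum_jj^{-2/r}(1+2j\log j)^{-p}=\infty.
\]
If the second stages are deleted, then $\gamma_t=\beta_t$ and still $\sum_te^{-M_t}=\infty$. That schedule is regular, so the algorithm converges by Theorem \ref{thm:main}.

It remains to show that the full schedule fails. Call a replica \emph{active} if it differs from $(-,-)$, and let $x_-$ be the state without active replicas. In a state with fewer than $r$ active replicas, and in all its neighbours, $V$ is twice the number of plus spins. From such a state, \eqref{eq:rate} gives the following one-step bounds:
\begin{itemize}
\item some replica is activated with probability at most $2e^{-2\beta-2\gamma}$;
\item a given mixed replica returns to $(-,-)$ with probability at least $c$;
\item a given replica in $(+,+)$ becomes mixed with probability at least $ce^{-6\beta+2\gamma}$.
\end{itemize}

Suppose that round $j$ begins in $x_-$. By a union bound over the times of the first $r$ activations, the first stage contains $r$ or more activations with probability at most
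\[
\bigl(2e^{-4b_j}\lceil j^{-2/r}e^{4b_j}\rceil\bigr)^r\le4^rj^{-2}.
\]
Otherwise the second stage begins with fewer than $r$ active replicas. In that stage $2\beta+2\gamma=4b_j+2\log(j+1)$. So it contains an activation with probability at most $2(j+1)^{-2}$.

In the second stage we also have $6\beta-2\gamma=4b_j-2\log(j+1)$. From any state with between $1$ and $r-1$ active replicas, some replica is therefore deactivated within two steps with probability at least $q_j:=c(j+1)^2e^{-4b_j}$. At these parameters, the time until the chain reaches $x_-$ or activates a replica has expectation at most $2r/q_j$. By Markov's inequality it exceeds $e^{4b_j}$ with probability at most $Cj^{-2}$.

Altogether, a round that begins in $x_-$ ends in $x_-$ with probability at least $1-Cj^{-2}$. Start in $x_-$ at the beginning of a sufficiently late round. With probability at least $1/2$, all later rounds then begin in $x_-$. Since $\Q_\infty(x_-)=0$, the algorithm does not converge.
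\end{proof}

\begin{remark}
Inserting time steps can only enlarge a series $\sum_tF(\beta_t,\gamma_t)$ with $F\ge0$. In Theorem \ref{thm:ex}, inserting the second stages destroys convergence, because they undo the progress made in the first stages. Hence no condition that requires a family of such series to diverge can characterize convergence among all schedules. In particular, divergence of the sum of the spectral gaps is not sufficient, even when $\gamma_t/\beta_t$ converges.
\end{remark}

\section{Conclusion}

For regular schedules we have characterized the convergence of Replicated Simulated Annealing and described the limit law when convergence fails. For weak and for strong coupling the criterion is a single series. For arbitrary schedules we have given a sufficient and a necessary condition. These two do not coincide, and Section 4 shows that no divergence criterion can close the gap.

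All our statements concern fixed $N$ and $y$ and an infinite time horizon. In this regime the replicas never allow faster cooling than a single copy, and a growing coupling can demand strictly slower cooling. The results do not decide whether replication helps within polynomial time on typical instances, as the experiments of \cite{Bal} suggest.

\end{document}
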